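# Heating the Data: Annealed Gibbs Sampling Solves Mixture Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gibbs sampling with simulated annealing is a natural way to fit a mixture of multivariate linear regressions, but its known global guarantee gives no polynomial bound on the running time. We obtain such a bound by heating the data together with the sampler: Gaussian noise is added to the responses to match the temperature. For every fixed number of components, Gibbs sweeps on heated data recover the mixture from any initialization, in time polynomial in the sample size $n$, the number of predictors $p$ and the number of responses $q$. The degree of the polynomial does not depend on the number of components. The weights are unknown, the regression matrices may form any bounded and separated configuration, and the signal-to-noise ratio may be any positive constant. A sample of size $pq\log^4 n$ suffices. The estimation error is optimal up to a factor $\sqrt{\log n}$, and without noise the global minimum of the K-means objective is found exactly. For one response, affinely independent components and polynomially many observations, one common temperature and $O(n^2)$ sweeps suffice.

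## 1 INTRODUCTION

A mixture of linear regressions describes a population whose hidden subgroups follow different linear laws. It is usually fitted by alternating between labels and coefficients, using K-means, EM or the Gibbs sampler (Diebolt & Robert, 1994). EM converges globally for two symmetric regressions (Kwon et al., 2019) and locally for more components (Kwon & Caramanis, 2020). Global convergence cannot be taken for granted: for Gaussian mixtures, both EM and Gibbs sampling can be trapped (Jin et al., 2016; Tosh & Dasgupta, 2014).

Anonymous (n.d.) proposed a Gibbs version of regression K-means with a decreasing temperature, and observed that it succeeds where EM and K-means fail. Its analysis leaves two gaps. First, the spectral gap at temperature $T$ is bounded below by a multiple of $e^{-E/T}$, where $E$ is a sum of squares over all $n$ observations. The guarantee therefore needs at least exponentially many iterations. Second, the estimation bound contains a bias that does not vanish as $n$ grows. We ask whether annealing can find the true components in polynomial time.

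The available polynomial guarantees concern other algorithms. Mou et al. (2019) analyze a reflected Metropolis chain for two symmetric Gaussians. The closest result is that of Kumar et al. (2026), who sample the posterior of a $K$-component mixture of scalar regressions. They assume coefficients drawn from a Gaussian prior, use order $p^3$ observations, and first locate the truth with a tensor estimator. Moment methods also learn mixtures of scalar regressions directly (Yi et al., 2016; Cao et al., 2026). These algorithms have a better dependence on $K$ than ours, but they do not use the Gibbs sampler for the global search.

To our knowledge, we give the first guarantee for that search, with $K\ge3$ and an arbitrary start, that is polynomial in both dimension and sample size (Theorems 3.6 and 3.7). The starting point is a remark of Anonymous (n.d.): the sampler at temperature $T$ performs Bayesian inference for noise variance $T/2$. We add enough noise to make this model essentially correct. The likelihood then matches moments in order (Katsevich & Bandeira, 2023; Fan et al., 2023). At a suitable temperature, the first two moments confine the sampler near a compact set whose dimension depends only on $K$. The remaining barriers have bounded height, and the sampler crosses them. We never need the mixture likelihood to be free of spurious optima.

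Several ideas come from earlier work. Estimating a subspace and then searching within it is the initialization of Yi et al. (2014); here the sampler performs both tasks itself. Noise injection appears in Osoba et al. (2013), replicated data in Doucet et al. (2002), and small subsamples as a means of lowering barriers in Obermeyer et al. (2014). Our analysis builds on the local stationarity and conditional mixing arguments of Balasubramanian et al. (2022), Cheng et al. (2023) and Liu et al. (2024).

## 2 MODEL AND ALGORITHM

We observe $n$ independent pairs of row vectors from the model
$$y=xB^*_u+\sigma e,\qquad x\sim N(0,\Sigma),\quad e\sim N(0,I_q),\quad P(u=k)=w_k^*, \tag{1}$$
where $x,e,u$ are independent, $u\in\{1,\dots,K\}$ is hidden, and $B_k^*\in\mathbb R^{p\times q}$. The K-means objective, or within-cluster sum of squares (WCSS), is $\sum_i\min_k|y_i-x_iB_k|^2$.

To *heat* a response coordinate to temperature $t\ge\sigma^2$ is to add independent $N(0,t-\sigma^2)$ noise to its original value. Our $t$ corresponds to $T/2$ above. Given rows $(x_i,\tilde y_i)$ with temperatures $t_{ij}$, a *sweep* makes the following draws, where $B_k^j$ is column $j$ of $B_k$.

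1. Draw the labels independently, with $P(u_i=k)\propto w_k\exp\{-\sum_j(\tilde y_{ij}-x_iB_k^j)^2/(2t_{ij})\}$.
2. Draw $B_k^j\sim N\big(V_{kj}\sum_{u_i=k}x_i^\top\tilde y_{ij}/t_{ij},\ V_{kj}\big)$, where $V_{kj}^{-1}=I+\sum_{u_i=k}x_i^\top x_i/t_{ij}$.
3. Draw $w$ from the Dirichlet law with parameters $\#\{i:u_i=k\}+p/2+1$.

This is the usual conjugate Gibbs sampler. A *restricted sweep* conditions the last two draws on $|B_k|\le M$ and on $w\in W=\{w:\min_kw_k\ge1/(2R)\}$, with $R$ as in Section 3.1. We measure time in sweeps. The restricted draws are log-concave, so they can be simulated to any accuracy in polynomial time (Lovász & Vempala, 2007).

**Algorithm 1: Annealed Gibbs sampling on heated data**

*Input:* the data, $K,R,\sigma$, constants $A,L,M,\mu,C_0$, and any initial parameter.

1. **Rotation.** Multiply the responses by a uniformly random orthogonal $q\times q$ matrix. Undo this rotation in the output.
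2. **Hot stage.** Use only the first response coordinate.
   - Heat $L$ observations to temperature $R^2$. These are the *cold rows*.
   - Take $J$ copies of every other observation, where $J\ge1$ is the least integer with $N=J(n-L)\ge p^A$. Give these *hot rows* temperature $\tau=N^{2/5}$, and add independent $N(0,\tau-\sigma^2-\mu)$ noise to each.
   - Run restricted sweeps on these fixed rows. The number of sweeps is uniform on $\{1,\dots,\lceil C_0N^2\rceil\}$.
3. **Cooling stage.** Return to the $n$ original observations, and set the other $q-1$ columns of each $B_k$ to zero. Start at $t=\sqrt{nq}$ and halve $t$ repeatedly, ending at $t_*=\max(\sigma^2,n^{-6})$. At each level, heat the first response to $\min(t,R^2)$ and the others to $t$, and run $\lceil\log^2n\rceil$ sweeps.

*Output:* the final $(\hat w,\hat B_1,\dots,\hat B_K)$.

No temperature ever increases, and no copies are made when $n\ge p^A+L$. The *single-temperature version* is for $q=1$. It has no cold rows and no copies, so $N=n$, and it takes $\tau=(n/L)^{1/3}$.

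## 3 MAIN RESULTS

### 3.1 NOTATIONS AND ASSUMPTIONS

Fix $K\ge2$, $R\ge2$ and $\delta\in(0,1)$, and put $r=K-1$. The values of $K,R,\sigma$ are known.

**Assumption 1** (Non-degeneracy). *Model (1) holds, every $w_k^*\ge1/R$, and the eigenvalues of $\Sigma$ lie in $[1/R,R]$.*

**Assumption 2** (Scale). *We have $0\le\sigma\le R$, $|B_k^*|\le R\sqrt q$, and $|B_k^*-B_l^*|\ge\sqrt q/R$ for $k\ne l$.*

**Assumption 3** (Sample size). *We have $n\ge pq\log^4n$.*

These assumptions hold throughout. Since $R$ is arbitrary, the noise may be much larger than the separation.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Positive constants $C,c$ depend only on $K,R,\delta$. All statements concern sufficiently large $n$. Terms $o(1)$ are uniform over instances once the constants of the algorithm are fixed, and "w.h.p." means with probability $1-o(1)$. Put $\Delta=\sqrt{pq\log n/n}$.

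The notation $\tilde O(\cdot)$ hides a constant, which may also depend on $L,M,\mu$, times an absolute power of $p\log N$. Finitely many such powers occur. Since $p\le N^{1/A}$, we can fix the absolute constant $A$ so large that every term $\tilde O(N^{-b})$ with $b>0$ that occurs below is $o(1)$.

In the analysis we replace $x$ by $x\Sigma^{-1/2}$ and $B_k$ by $\Sigma^{1/2}B_k$, so that $x\sim N(0,I)$. This changes distances by bounded factors. Let $b_k$ be the first column of the rotated true matrix. With probability at least $1-\delta$,
$$|b_k|\le C,\qquad |b_k-b_l|\ge c\quad(k\ne l). \tag{2}$$
To see this, write the random direction as $g/|g|$ with $g\sim N(0,I_q)$. Then apply Markov's inequality and the Gaussian small-ball bound $P(|Dg|^2\le\epsilon|D|^2)\le\sqrt{e\epsilon}$. We condition on (2).

### 3.2 THEOREMS ABOUT ESTIMATION QUALITY AND CLASSIFICATION ACCURACY

At a cooling level, divide each response coordinate and each coefficient column by the square root of its temperature. The heated data then follow (1) with unit noise. Write $\xi=(w,\theta_1,\dots,\theta_K)$ for the normalized parameter, and define
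$$\|\xi-\xi^*\|_*^2=\sum_k\big[(w_k-w_k^*)^2/w_k^*+w_k^*|\theta_k-\theta_k^*|^2\big].$$

**Lemma 3.1.** *There are $\rho,\gamma>0$, depending only on $K,R,\delta$, such that at each level the following holds with probability at least $1-1/n$ over the heated data. From every $\xi$ with $\|\xi-\xi^*\|_*\le\rho$, one sweep gives*
$$\|\xi'-\xi^*\|_*\le(1-\gamma)\|\xi-\xi^*\|_*+C\Delta$$
*with probability at least $1-1/n$.*

The constants do not deteriorate as the temperature falls, which leads to the following guarantee.

**Theorem 3.2.** *There is $\rho_0>0$, depending only on $K,R,\delta$, such that the following holds outside an event of probability $o(1)$. If the hot stage ends within $\rho_0$ of a relabelling of $(w^*,b_1,\dots,b_K)$, then after that relabelling:*

1. *$\max_k|\hat B_k-B_k^*|\le C\max(\sigma,n^{-3})\,\Delta$ and $|\hat w-w^*|\le C\Delta$.*
2. *If $\sigma\ge n^{-3}$, the Bayes classifier of the fitted model has error at most $C\Delta$ above the Bayes error.*
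3. *If $\sigma=0$, one K-means step from the output returns the true labels and matrices, and hence the global minimum of the WCSS.*

The minimax error is of order $\sigma\sqrt{pq/n}$ even when the labels are known.

### 3.3 THEOREMS ABOUT ALGORITHM CONVERGENCE

In the hot stage, write $\theta_k\in\mathbb R^p$ for the coefficient vectors, without temperature normalization. Let $\pi$ be the restricted posterior of $(w,\theta)$, and let $\nu$ be the law of the final state given the rows. We do not show that $\nu$ is close to $\pi$. A local statement suffices.

**Lemma 3.3.** *W.h.p., for every initialization, the density $\varrho=d\nu/d\pi$ satisfies $I:=E_\nu|\nabla\log\varrho|^2\le C/C_0$.*

By Gram–Schmidt, choose smooth maps $a_k:W\to\mathbb R^r$ with $\sum_kw_ka_k=0$ and $\sum_kw_ka_ka_k^\top=I_r$. We use the coordinates
$$\theta_k=\beta+Ua_k(w),\qquad \beta\in\mathbb R^p,\quad U\in\mathbb R^{p\times r}. \tag{3}$$
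The components have mean $\beta$ and covariance $UU^\top$. Denote the true coordinates by $(w^*,\bar b,U^*)$, and put $S=U^*U^{*\top}$ and $\bar\sigma^2=\sigma^2+\mu$.

Let $\hat E$ average over the original observations behind the hot rows, with $y$ now the first response. Let $\hat b$ be their least squares estimate. Define
$$\Phi(\beta,U)=\tfrac14\hat E\big[|xU|^4-2|xU|^2\big((y-x\beta)^2-\bar\sigma^2\big)\big],\qquad\Phi(U)=\Phi(\hat b,U),$$
$$\mathcal C=\{U:\ |U|\le M_1,\ |\nabla\Phi(U)|\le\eta,\ \nabla^2\Phi(U)\succeq-\eta I\},\qquad\eta=N^{-1/25}.$$

**Lemma 3.4.** *Fix $M_1$ and $\mu\in(0,1]$. W.h.p., all $U,U'\in\mathcal C$ satisfy*
$$\|UU^\top-S\|\le2\mu,\qquad\min_{Q\in O(r)}|U-U'Q|=\tilde O(N^{-1/200}).$$

**Lemma 3.5.** *There are $M_1,M$, depending only on $K,R,\delta$, with the following property. For fixed $L$, $\mu\in(0,1]$ and sufficiently large $C_0$, w.h.p.,*
$$\nu\big(|\beta-\hat b|\le N^{-1/10},\ U\in\mathcal C\big)\ge1-2\delta.$$

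These three lemmas hold for both versions of the algorithm whenever $N\ge p^A$. They leave only the weights and a rotation in $O(r)$ undetermined. The sampler equilibrates in these variables, which gives our main results.

**Theorem 3.6.** *There is an absolute constant $A$ with the following property. For all $K,R,\delta$ there are constants $L,M,\mu,C_0,C,n_0$ such that, under Assumptions 1–3 and for $n\ge n_0$, Algorithm 1 uses at most*
$$C(n+p^A)^2$$
*sweeps. From every initialization, its output satisfies conclusions 1–3 of Theorem 3.2, up to relabelling, with probability at least $1-\delta$.*

**Theorem 3.7.** *Suppose in addition that $q=1$, that $n\ge p^A$, and that the $r$-th largest eigenvalue of $S$ is at least $1/R$. Then the same conclusion holds for the single-temperature version, with at most $Cn^2$ sweeps.*

The added noise has a specific role. Without it, the expansion in Appendix A.5 would contain a term of order $N|U|^2/\tau$ that pulls all components together. The noise cancels this term, so the components spread out to the correct covariance while the barriers between their arrangements are still low.

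## 4 DISCUSSION

Annealed Gibbs sampling on heated data finds the components of a mixture regression in polynomial time, without an initial estimator. For every fixed $K$, it needs a number of observations that is linear in the number of parameters, up to logarithms.

The guarantee is theoretical, and we report no simulations. The exponent $A$ given by the proof is large. The constants come partly from compactness, and $C_0$ is exponential in $L$, so we claim no polynomial dependence on $K$ or $R$. We assume Gaussian predictors and a known noise level. The theorems concern estimation, and make no claim about posterior mixing or about annealing on unheated data. Whether annealing can be polynomial in $K$ as well remains open.

## REFERENCES

Anonymous. Gibbs sampling with simulated annealing K-means for mixture regression. Manuscript under review, n.d.

K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

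Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2026.

X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *NeurIPS*, 2023.

J. Diebolt, C. Robert. Estimation of finite mixture distributions through Bayesian sampling. *JRSS B*, 1994.

A. Doucet, S. Godsill, C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 2002.

Z. Fan, Y. Sun, T. Wang, Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Comm. Pure Appl. Math.*, 2023.

R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

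A. Katsevich, A. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.*, 2023.

S. Kumar, P. Sarkar, K. Tian, Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

J. Kwon, C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

J. Kwon, W. Qian, C. Caramanis, Y. Chen, D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. *FOCS*, 2024.

L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

W. Mou, N. Ho, M. Wainwright, P. Bartlett, M. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.

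F. Obermeyer, J. Glidden, E. Jonas. Scaling nonparametric Bayesian inference via subsample-annealing. *AISTATS*, 2014.

O. Osoba, S. Mitaim, B. Kosko. The noisy expectation-maximization algorithm. *Fluctuation and Noise Letters*, 2013.

R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

C. Tosh, S. Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*, 2014.

X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. *ICML*, 2014.

X. Yi, C. Caramanis, S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749, 2016.

## A PROOFS OF THE RESULTS

### A.1 PROOF OF LEMMA 3.1

Fix $\xi$, put $h=\xi-\xi^*$, and let $P_\xi$ be the law of $(x,y,u)$ under $\xi$. For a tangent vector $v=(v_k^0,v_k)_k$ with $\sum_kv_k^0=0$, define
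$$Z_v=v_u^0/w_u+\langle y-x\theta_u,xv_u\rangle,\qquad\bar Z_v=E_\xi[Z_v\mid x,y].$$
Put $\|v\|_\xi^2=E_\xi Z_v^2=\sum_k[(v_k^0)^2/w_k+w_k|v_k|^2]$. Define $\mathcal J$ by $\langle\mathcal Jh,v\rangle_\xi=E_\xi\bar Z_h\bar Z_v$. It is self-adjoint, with spectrum in $[0,1]$.

**Step 1: $\mathcal J\succeq cI$.** For small $\rho$, the first columns of the $\theta_k$ are $c$-separated, by (2). Choose $c_0>0$ so that the event $\mathcal G$ that the numbers $(x\theta_k)_1$ are $c_0$-separated has probability at least $11/12$. For $\omega\in\mathbb R^q$,
$$e^{|\omega|^2/2}E_\xi[\bar Z_ve^{i\langle\omega,y\rangle}\mid x]=\sum_kP_k(\omega)e^{i\langle\omega,x\theta_k\rangle}=:f(\omega),\qquad P_k(\omega)=v_k^0+iw_k\langle\omega,xv_k\rangle.$$

Fix $x\in\mathcal G$ and $k$. For $l\ne k$, put $s_l=\pi/|(x\theta_k-x\theta_l)_1|$ and
$$D_lf(\omega)=f(\omega)-e^{-is_l(x\theta_l)_1}f(\omega+s_le_1).$$
Since the $P_j$ are affine, $D_l^2$ removes term $l$ and replaces $P_k(\omega)$ by $4P_k(\omega+s_le_1)$. Applying $\prod_{l\ne k}D_l^2$ gives
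$$\sup_{|\omega|\le1}|P_k(\omega)|\le\sup_{|\omega|\le1+K\pi/c_0}|f(\omega)|\le C\,E_\xi[\bar Z_v^2\mid x]^{1/2}.$$
By Cauchy–Schwarz and $E|xv_k|^4\le3|v_k|^4$, we have $E[|xv_k|^21_{\mathcal G}]\ge|v_k|^2/2$. Squaring the display and integrating over $\mathcal G$ proves the claim.

**Step 2: the mean update.** The likelihood ratio of $P_{\xi^*}$ to $P_\xi$ is
$$(1-h_u^0/w_u)\exp\big(-\langle y-x\theta_u,xh_u\rangle-|xh_u|^2/2\big).$$
For small $\rho$ it equals $1-Z_h$ up to $O(|h|^2)$ in $L^2(P_\xi)$. Indeed, given $x$ and $u$, the remainder of the exponential has second moment $e^{|xh_u|^2}-1-|xh_u|^2$.

A true observation together with its sampled label has density, relative to $P_\xi$, equal to the conditional mean of this ratio given $(x,y)$. Under this law, for unit $v$ and unit $z\in\mathbb R^p$,
$$EZ_v=-\langle\mathcal Jh,v\rangle_\xi+O(|h|^2),\qquad E[1_{u=k}(xz)^2]=w_k+O(|h|). \tag{4}$$

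**Step 3: fluctuations.** Suppose the true label is $j$. Put $m=x(\theta_j^*-\theta_k)$ and $d=x(\theta_j^*-\theta_j)$, and let $\varphi$ be the standard normal density. Label $k$ is drawn with probability at most $C\sqrt{\varphi(e+m)/\varphi(e+d)}$. The average of this bound over $e$ is
$$C\exp\big(|m-d|^2/8-|m|^2/4+|d|^2/4\big)\le C\exp\big(-|m|^2/16+|d|^2\big).$$
So $1_{u=k}|m|$ has bounded sub-Gaussian norm. Since $y-x\theta_k=e+m$, the variable $Z_v$ has bounded sub-exponential norm for unit $v$.

Fix a large $C'$. By Bernstein's inequality and nets of the unit spheres, the empirical versions of both means in (4) have error $O(\Delta)$, uniformly in $v,z$, with probability at least $1-n^{-C'pq}$. With the same probability, the Gaussian and Dirichlet draws are within $O(\Delta)$ of their means.

The Gaussian prior has precision $O(\sqrt{nq})$ in the normalized coordinates. By Assumption 2, its log-density has gradient $O(\sqrt{nq})$ at $\theta$. Its effect on the update is therefore $O(\Delta)$. The Dirichlet prior shifts the mean by $O(p/n)$.

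Without priors, the mean increments given the labels are
$$\frac{\#\{i:u_i=k\}}n-w_k,\qquad\Big(\sum_{u_i=k}x_i^\top x_i\Big)^{-1}\sum_{u_i=k}x_i^\top(y_i-x_i\theta_k).$$
Thus (4) gives $\xi'-\xi^*=(I-\mathcal J)h+O(|h|^2+\Delta)$. The norms $\|\cdot\|_\xi$ and $\|\cdot\|_*$ differ by a factor $1+O(|h|)$. For small $\rho$, Step 1 now gives the contraction at the fixed point $\xi$.

**Step 4: uniformity.** Take an $n^{-10}$-net of the ball, of size $n^{Cpq}$, and choose $C'$ large. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ over the data, the conditional failure probability is at most $n^{-2}$ at every net point.

We have $|\theta_k|\le n^4$. With probability at least $1-n^{-2}$, all $|x_i|$ and $|e_i|$ are at most $\sqrt n$. The label probabilities are then $n^6$-Lipschitz in $\xi$. A sweep depends on $\xi$ only through them, so moving to the nearest net point changes its law by $O(n^{-3})$ in total variation. ∎

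### A.2 PROOF OF THEOREM 3.2

At the first level, the columns set to zero have normalized error at most $C\sqrt q/(nq)^{1/4}=o(1)$. For small $\rho_0$, the initial error is therefore at most $\rho$. There are $O(\log n)$ levels and $O(\log^3n)$ sweeps, so w.h.p. Lemma 3.1 applies to all of them. Each level reduces the error to $C\Delta$, and passing to the next multiplies it by at most $\sqrt2$. Undoing the final normalization proves conclusion 1.

If $\sigma\ge n^{-3}$, the fitted and true laws of $(x,y,u)$ have Kullback–Leibler divergence $O(\Delta^2)$, and hence total variation distance $O(\Delta)$. The excess risk of the fitted classifier is at most twice this distance. This proves conclusion 2.

If $\sigma=0$, every fitted prediction is within $O(n^{-5/2})$ of its true value. With probability $1-O(1/n)$, we have $|x_i(b_k-b_l)|\ge n^{-2}$ for all $i$ and $k\ne l$. So the nearest prediction gives the true label. W.h.p. every class has a design matrix of rank $p$, and least squares is exact. ∎

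### A.3 PROOF OF LEMMA 3.3

Write $\xi=(w,\theta)$, and let $\pi(u\mid\xi)=\prod_i\psi_i(u_i\mid\xi)$ be the law of the labels. W.h.p., all $|x_i|$ are $\tilde O(1)$, hot responses are $\tilde O(\sqrt\tau)$, and cold responses are $\tilde O(1)$. On the restricted set, $|\log\psi_i|$ and $|\nabla\log\psi_i|$ are then at most $C$ for hot rows and $\tilde O(1)$ for cold rows. Hence
$$\max_u\log\frac1{\pi(u)}\le CN,\qquad V:=\sum_i\sup|\nabla\log\psi_i|^2\le CN.$$

Let $\lambda_t$ and $\nu_t$ be the laws of the labels and the parameter drawn in sweep $t$. Let $P_t(\cdot\mid\xi)$ be the conditional law of the former given the latter. The density $\varrho_t=d\nu_t/d\pi$ equals $\sum_u\pi(u\mid\xi)\lambda_t(u)/\pi(u)$, so
$$\nabla\log\varrho_t(\xi)=\sum_uP_t(u\mid\xi)\,\nabla\log\pi(u\mid\xi).$$

Under $\pi(\cdot\mid\xi)$, the score in any unit direction is a sum of independent centred variables. By Hoeffding's lemma, its log moment generating function at $s$ is at most $Vs^2/2$. The variational formula for relative entropy therefore gives
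$$|\nabla\log\varrho_t(\xi)|^2\le2V\,\mathrm{KL}\big(P_t(\cdot\mid\xi)\,\|\,\pi(\cdot\mid\xi)\big).$$

By the chain rule, the $\nu_t$-mean of this divergence is $\mathrm{KL}(\lambda_t\|\pi)-\mathrm{KL}(\nu_t\|\pi)$. By data processing, $\mathrm{KL}(\nu_t\|\pi)\ge\mathrm{KL}(\lambda_{t+1}\|\pi)$. Summing over $t$,
$$\sum_tE_{\nu_t}|\nabla\log\varrho_t|^2\le2V\,\mathrm{KL}(\lambda_1\|\pi)\le CN^2.$$
Fisher information is convex, and $\nu$ is the average of $\lceil C_0N^2\rceil$ laws $\nu_t$. ∎

### A.4 PROOF OF LEMMA 3.4

**Step 1: concentration.** Put $\hat\Sigma=\hat Ex^\top x$, $d_0=y-x\bar b$ and $\hat d=y-x\hat b$. W.h.p., $\|\hat\Sigma-I\|=o(1)$, $\max_i|x_i|^2\le C(p+\log n)$, and the following hold.

(a) For all unit $u,v$, $\hat E(xu)^2(xv)^2\ge E(xu)^2(xv)^2-o(1)$. Equality holds up to $o(1)$ when $v\in\operatorname{range}S$.

(b) $\|\hat E\hat d^2x^\top x-Ed_0^2x^\top x\|=o(1)$ and $\hat E\hat d^4\le C$.

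(c) $\hat E(xDx^\top)^2\ge c|D|^2$ for every symmetric $D$ of rank at most $2r$.

For the lower bound in (a), cap both squares at a large constant, and use Hoeffding's inequality and a net of size $e^{O(p)}$. Then let the cap grow.

Next let $f$ be $d_0^2$, or a product of two coordinates of $x$ in a basis of $\operatorname{range}S$. Truncate $f$ at $C\log n$. Bernstein's inequality and a net give
$$\|\hat Efx^\top x-Efx^\top x\|\le C\log n\sqrt{(p+\log n)/n}=o(1).$$
This proves the rest of (a).

For (b), write $x_i(\hat b-\bar b)=\sum_jP_{ij}d_{0,j}$, where $P$ is the hat matrix. Given the predictors, the $d_{0,j}$ are independent and centred, w.h.p. with sub-Gaussian norm $O(\sqrt{\log n})$. Also $\sum_jP_{ij}^2=P_{ii}\le C(p+\log n)/n$. So $\max_i|\hat d_i-d_{0,i}|=o(1)$, and $|\hat d^2-d_0^2|\le o(1)(1+d_0^2)$. This gives (b), and also $|\hat b-\bar b|=o(1)$.

For (c), take $|D|=1$. Gaussian hypercontractivity and the Paley–Zygmund inequality give $P(|xDx^\top|\ge1)\ge c$. Apply Hoeffding's inequality on an $n^{-2}$-net of these matrices, which has size $n^{Cp}$.

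**Step 2: passage to a limit.** For $X=UU^\top$, put
$$G=\hat E\big[(xXx^\top-\hat d^2+\bar\sigma^2)x^\top x\big].$$
Then
$$\nabla\Phi=GU,\qquad\nabla^2\Phi[V,V]=\langle GV,V\rangle+2\hat E\langle xU,xV\rangle^2.$$
The population counterpart of $G$ is $G_0=2(X-S)+\ell I$, where $\ell=\operatorname{tr}(X-S)+\mu$.

Let $\Pi$ project onto $\operatorname{range}S$, which has dimension $m\le r$. By (a) and (b), the matrix $\mathcal E=G-G_0$ satisfies $\mathcal E\succeq-o(1)I$ and $\|\Pi\mathcal E\Pi\|=o(1)$. For $U\in\mathcal C$, we also have $\langle U,\mathcal EU\rangle=O(1)$. Cauchy–Schwarz for the nonnegative form $\mathcal E+o(1)I$ gives $\Pi\mathcal EU=o(1)$. Therefore
$$\Pi G_0U=o(1),\qquad\langle(I-\Pi)U,G_0U\rangle\le o(1).$$

Write $\Pi U$ as an $m\times r$ matrix $Y$, view $S$ as an $m\times m$ matrix, and put $\Gamma=U^\top(I-\Pi)U$. These matrices have bounded size and norm. Along any sequence of instances with $n\to\infty$, every subsequential limit satisfies
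$$2SY=Y(2Y^\top Y+2\Gamma+\ell I), \tag{5}$$
$$2\operatorname{tr}\big(\Gamma(Y^\top Y+\Gamma)\big)+\ell\operatorname{tr}\Gamma\le0, \tag{6}$$
$$\ell-2v^\top Sv+2z^\top\Gamma z\ge0\quad\text{for unit }v\in\ker Y^\top,\ z\in\ker Y. \tag{7}$$
Here (7) is the Hessian condition in direction $vz^\top$, evaluated using (a).

**Step 3: solving the limit problem.** Let $k=\operatorname{rank}Y$. Let $s_0$ be the trace of $S$ on $\ker Y^\top$, and $\gamma_0$ the trace of $\Gamma$ on $\ker Y$. Multiply (5) by the pseudoinverse of $Y$ and take traces. With the definition of $\ell$, this gives
$$(k+2)\ell=2\mu+2(\gamma_0-s_0). \tag{8}$$
Summing (7) over $m-k$ orthonormal pairs gives $(m-k)\ell+2(\gamma_0-s_0)\ge0$. This also holds when $k=m$, since then $s_0=0$. Hence $(m+2)\ell\ge2\mu$.

Now (6) forces $\Gamma=0$, and (8) gives $\ell,s_0\le\mu$. By (5), $S-YY^\top$ acts as $\ell/2$ on $\operatorname{range}Y$. On the orthogonal complement it is nonnegative with trace $s_0$. So its norm is at most $\mu$. For large $n$, every $U\in\mathcal C$ therefore satisfies
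$$\|X-S\|\le2\mu,\qquad\ell\ge\mu/(r+2).$$
In particular, $v^\top Gv\ge\mu/(2r+4)$ for all unit $v\in\ker\Pi$.

**Step 4: uniqueness.** We claim that $G\succeq-\tilde O(\eta^{1/2})I$.

If $|Uz|\le\eta^{1/2}$ for some unit $z$, this follows from the Hessian condition in the directions $vz^\top$, $v\in\mathbb R^p$.

Otherwise, the projection $P_U$ onto $\operatorname{range}U$ has rank $r$, and $\|GP_U\|\le\eta^{1/2}$. The matrix $(I-P_U)G(I-P_U)$ is within $2\eta^{1/2}$ of $G$. By Step 3 it is positive definite on a subspace of codimension at most $r$, so it has at most $r$ nonpositive eigenvalues. It already has $r$ zero eigenvalues, so it is nonnegative. This proves the claim.

For $U,U'\in\mathcal C$, the claim and the gradient bounds give
$$\hat E\big(x(X-X')x^\top\big)^2=\langle G-G',X-X'\rangle\le\tilde O(\eta^{1/2}).$$
By (c), $|X-X'|=\tilde O(\eta^{1/4})$. Finally,
$$\min_{Q\in O(r)}|U-U'Q|^2\le|X^{1/2}-X'^{1/2}|^2\le\|X-X'\|_{\mathrm{tr}}. \tag{9}$$
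The first inequality follows from $\|U^\top U'\|_{\mathrm{tr}}\ge\operatorname{tr}(X^{1/2}X'^{1/2})$. The second is due to Powers & Størmer (1970). ∎

### A.5 PROOF OF LEMMA 3.5

The matrix $O(w)$ with rows $\sqrt{w_k}(1,a_k^\top)$ is orthogonal. So (3) has Jacobian $\prod_kw_k^{-p/2}$, which cancels the Dirichlet prior. Write $\pi\propto e^{-F}\,dw\,d\beta\,dU$. Take $C_0$ large enough that $I\le1$.

**Step 1: expansion of $F$.** A hot response is $y+\sqrt{\tau-\bar\sigma^2}\,g$, with $g$ standard normal. Put
$$\varepsilon=\tau^{-1/2},\quad d=y-x\beta,\quad\zeta=\varepsilon d+\sqrt{1-\varepsilon^2\bar\sigma^2}\,g,\quad\alpha_k=xUa_k,\quad m_j=\sum_kw_k\alpha_k^j.$$
Then $m_1=0$ and $m_2=s:=|xU|^2$. Up to a constant, the row contributes $\zeta^2/2-H$ to $F$, where
$$H=\log\sum_kw_ke^{\varepsilon\alpha_k\zeta-\varepsilon^2\alpha_k^2/2}=\log\Big(1+\sum_{j\ge2}\frac{\varepsilon^jm_j}{j!}\mathrm{He}_j(\zeta)\Big),$$
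and $\mathrm{He}_j$ are the Hermite polynomials.

W.h.p. all $|g|\le\log N$. Then $H$ is bounded and analytic in $(\varepsilon\alpha,\varepsilon d,\varepsilon\bar\sigma)$ on a polydisc of radius $c/\log N$. Cauchy's estimates give
$$H=\sum_{j=2}^6\varepsilon^jH_j+\tilde O(\varepsilon^7),\qquad H_2=\tfrac12s\,\mathrm{He}_2(g),\quad H_3=\tfrac16m_3\mathrm{He}_3(g)+sdg.$$
All bounds in this step also hold for the first two derivatives in $(\beta,U)$.

Let $\bar H_j$ be the mean of $H_j$ over $g$. We have $\bar H_2=0$. The symmetry $(\varepsilon,g)\mapsto(-\varepsilon,-g)$ gives $\bar H_3=\bar H_5=0$. For the other two, expand the logarithm and use these Gaussian means, with all polynomials evaluated at $\zeta$:
$$E\,\mathrm{He}_2=\varepsilon^2(d^2-\bar\sigma^2),\qquad E\,\mathrm{He}_3=\varepsilon^3(d^3-3d\bar\sigma^2),\qquad E\,\mathrm{He}_j=O(\varepsilon^j),$$
$$E\,\mathrm{He}_2\mathrm{He}_3=6\varepsilon d+O(\varepsilon^3),\qquad E\,\mathrm{He}_j\mathrm{He}_l=j!\,1_{j=l}+O(\varepsilon).$$
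The result is
$$\bar H_4=\tfrac12s(d^2-\bar\sigma^2)-\tfrac14s^2,\qquad\bar H_6=\tfrac16m_3\big(d^3-3d(s+\bar\sigma^2)\big)-\tfrac1{12}m_3^2+P(s,d,\bar\sigma),$$
for a polynomial $P$.

Each $H_j$ is a sum of $\tilde O(1)$ terms. Every term is a smooth function of $w$, times a monomial in $(\beta,U)$, times a polynomial in $(x,y,g)$. Apply Chebyshev's inequality to each of these last factors, conditionally on the original data. W.h.p., the sum of $H_j-\bar H_j$ over the hot rows is then $\tilde O(\sqrt N)$, uniformly in the parameter.

Put $\lambda=N/\tau^2$. Both versions of the algorithm have $\lambda\ge N^{1/5}$, $\tau\ge N^{1/4}$ and $N\varepsilon^6\le L$. Let $\tilde b=\hat b+\tilde O(\sqrt{\tau/N})$ be the least squares estimate from the hot rows. Up to a constant,
$$F=\frac{\lambda\tau}2|\hat\Sigma^{1/2}(\beta-\tilde b)|^2+\lambda\Phi(\beta,U)+F_2+F_3+F_{\rm cold}+F_{\rm prior}. \tag{10}$$
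Here $F_2=\tilde O(\sqrt\lambda)$ depends only on $(\beta,UU^\top)$. The last three terms are $\tilde O(1)$, and
$$F_3=-\frac{\varepsilon^3}6\sum_{\rm hot}m_3\mathrm{He}_3(g)+\frac{N\varepsilon^6}{12}\hat E\Big[m_3^2-2m_3\big(d^3-3d(s+\bar\sigma^2)\big)\Big]+\tilde O(\varepsilon). \tag{11}$$

**Step 2: boundedness.** At fixed $w$, consider the vector field $\phi=(\beta-\tilde b,U)$. It moves each $\theta_k$ away from $\tilde b$. For large $M$ it points outward on the boundary of the convex restricted set. The divergence theorem gives
$$E_\nu[\phi\cdot\nabla F]\le E_\nu[\operatorname{div}\phi+\phi\cdot\nabla\log\varrho]=\tilde O(1). \tag{12}$$
By (10),
$$\lambda^{-1}\phi\cdot\nabla F\ge\tfrac\tau2|\beta-\tilde b|^2+\hat E[s^2-s(\hat d^2-\bar\sigma^2)]-\tilde O(|\beta-\tilde b|)-o(1).$$
By (b) and $\hat Es\ge|U|^2/2$, the right side is at least $\frac\tau4|\beta-\tilde b|^2+\frac18|U|^4-C$.

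So $E_\nu[\tau|\beta-\tilde b|^2+|U|^4]\le C$, with $C$ independent of $M$. Markov's inequality gives a constant $M_1$ such that
$$\nu\big(|\beta-\hat b|\le N^{-1/10},\ |U|\le M_1\big)\ge1-\delta.$$
Choose $M$ so that, for every $w$, the set $\{|\beta-\hat b|\le1,\ |U|\le M_1+1\}$ lies in the interior of the restricted set.

**Step 3: gradient and Hessian.** All derivatives are now in $U$. Let $\chi$ be the indicator of $|\beta-\hat b|\le N^{-1/10}$, times a smooth cutoff that equals one for $|U|\le M_1$ and zero for $|U|\ge M_1+1$. On its support, the first two derivatives of $F/\lambda-\Phi(U)$ are $\tilde O(N^{-1/10})$. For Lipschitz fields supported there, the first relation in (12) is an equality.

The field $\phi=\chi^2\nabla F$ gives
$$E_\nu\chi^2|\nabla F|^2\le\tilde O(\lambda)+C\big(E_\nu\chi^2|\nabla F|^2\big)^{1/2}.$$
So $E_\nu\chi^2|\nabla F|^2=\tilde O(\lambda)$, and $E_\nu\chi^2|\nabla\Phi|^2=\tilde O(N^{-1/5})$.

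Let $\mathcal N$ be the projection of $-\nabla^2\Phi$ onto the positive semidefinite cone. Its norm and Lipschitz constant are $\tilde O(1)$. The field $\phi=\chi^2\mathcal N\nabla F$ gives
$$0\le E_\nu[\chi^2\operatorname{tr}(\mathcal N\nabla^2F)]+\tilde O(\sqrt\lambda).$$
Since $\operatorname{tr}(\mathcal N\nabla^2\Phi)=-|\mathcal N|^2$, we obtain $E_\nu\chi^2|\mathcal N|^2=\tilde O(N^{-1/10})$. Both bounds are $o(\eta^2)$, so Markov's inequality completes the proof. ∎

### A.6 PROOF OF THEOREMS 3.6 AND 3.7

The sweep counts follow from $N\le n+p^A$. By Theorem 3.2, it suffices to show that the hot stage ends within $\rho_0$ of a relabelling of the truth. We bound the failure probability by an absolute multiple of $\delta$, and then rescale $\delta$. The constants are chosen in the order $M,L,\mu,C_0,n_0$.

**Step 1: the fibres.** Choose $\hat U\in\mathcal C$ measurably from the original observations behind the hot rows. By Lemma 3.5, $\mathcal C$ is nonempty w.h.p. It is invariant under $U\mapsto UQ$, so by Lemma 3.4 and (9) we can arrange that
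$$|\hat U-U^*|\le C\sqrt\mu.$$
The pair $(\hat b,\hat U)$ is independent of the cold rows and of all added noise.

The set in Lemma 3.5 is a union of *fibres*
$$\{(w,\beta,U_1Q):\ w\in W,\ Q\in O_\pm\},$$
where $O_\pm$ is a connected component of $O(r)$. By Lemma 3.4, we can take
$$|\beta-\hat b|+|U_1-\hat U|=\tilde O(N^{-1/200}). \tag{13}$$
Lebesgue measure is invariant under $U\mapsto UQ$. Hence the conditional law $\pi_{\rm f}$ on a fibre has density proportional to $e^{-F}$, relative to the uniform law on $W\times O_\pm$. The first three terms of (10) are constant on each fibre.

We compare a point of a fibre with the reference point $\xi(w,Q)=(w,\bar b,U^*Q)$. For small $\mu$, their distance is at most $\rho_0/2$. Let $\mathcal B$ be the set of $(w,Q)$ for which $\xi(w,Q)$ is at least $\rho_0/2$ from every relabelling of the truth.

Both components of $O(r)$ contain a relabelling. For $O_+$, take $(w^*,I)$. For $O_-$, let $P$ be a transposition matrix. The orthogonal matrix $O(w^*)^\top P\,O(Pw^*)$ fixes $e_1$, so it equals $\operatorname{diag}(1,Q)$. Since $\det O(w)$ is constant on $W$, we have $\det Q=-1$. By (3), $\xi(Pw^*,Q)$ is the truth with two labels exchanged.

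**Step 2: the limiting potential.** For Theorem 3.6, let $\Psi(w,Q)$ be the Kullback–Leibler divergence between the true law of a cold row and its law under $\xi(w,Q)$. If it vanishes, the two conditional laws agree for almost every $x$. Taking characteristic functions shows that the mixing measures agree. So $\Psi$ vanishes exactly at the relabellings.

For Theorem 3.7, put
$$\Psi(w,Q)=\tfrac1{12}E(m_3-m_3^*)^2,$$
with $m_3$ evaluated at $\xi(w,Q)$ and $m_3^*$ at the truth. Since $U^*$ has rank $r$, $\Psi=0$ implies
$$\sum_kw_k(1,Qa_k(w))^{\otimes3}=\sum_kw_k^*(1,a_k(w^*))^{\otimes3}.$$
The vectors $\sqrt{w_k}(1,Qa_k(w))$ are orthonormal. Contracting the tensor with a generic vector gives a matrix with simple spectrum that has these vectors as eigenvectors. So again $\Psi$ vanishes exactly at the relabellings.

In both cases, rotation invariance lets us regard the $b_k$ as vectors in $\mathbb R^K$. The admissible truths then form a compact set, and $\Psi$ is jointly continuous in the truth and $(w,Q)$. There is therefore a constant $\gamma_1>0$, depending only on $K,R,\delta$, such that
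$$\Psi\ge4\gamma_1\text{ on }\mathcal B,\qquad\{\Psi\le\gamma_1\}\text{ has measure at least }c\text{ in each }W\times O_\pm. \tag{14}$$

**Step 3: comparison with $F$.** We claim that for large $L$, and then small $\mu$, the following holds with probability $1-O(\delta)$. On every fibre there is a constant $c_{\rm f}$ such that
$$|F-c_{\rm f}-L\Psi|\le\gamma_1L. \tag{15}$$
On all fibres $F_{\rm prior}\le C$, independently of $L$.

*For Theorem 3.6*, we have $F_3=\tilde O(N^{-1/10})=o(1)$. At the reference points, the log-likelihood of a cold row is Lipschitz in $(w,Q)$, with a Lipschitz constant that has bounded moments. By the uniform law of large numbers, for large $L$, with probability at least $1-\delta$,
$$\sup_{w,Q}\big|F_{\rm cold}(\xi(w,Q))-F_{\rm cold}(\xi(w^*,I))-L\Psi(w,Q)\big|\le\gamma_1L/2.$$

By independence and (13), with probability $1-O(\delta)$ every cold row satisfies
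$$|x_i(\beta-\bar b)|+|x_i(U_1-U^*)|\le C\sqrt{L\mu}+o(1),$$
simultaneously for all fibres. With probability at least $1-\delta$, the cold responses and the reference predictions are bounded by a constant depending on $L$. The function $F_{\rm cold}$ depends on the coefficients only through the predictions. For small $\mu$, passing from a reference point to the corresponding fibre point therefore changes it by at most one. This proves (15).

*For Theorem 3.7*, there are no cold rows and $N\varepsilon^6=L$. By (13), replacing $(\beta,U_1)$ with $(\hat b,\hat U)$ changes (11) by $o(1)$. By Chebyshev's inequality, w.h.p. all empirical moments of $(x,y)$ of degree at most six have error $\tilde O(n^{-1/2})$.

The first term of (11) is a bounded linear combination of the $r^3$ entries of
$$\varepsilon^3\sum_i\mathrm{He}_3(g_i)(x_i\hat U)^{\otimes3}.$$
Given the original data, each entry is centred and has variance at most $6L\hat E|x\hat U|^6\le CL$. So this term is at most $C\sqrt L$ in absolute value, uniformly in $(w,Q)$, with probability at least $1-\delta$.

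In the second term, replace $\hat E$ with $E$ and $(\hat b,\hat U)$ with $(\bar b,U^*)$. This costs at most $CL\sqrt\mu+o(1)$. Now $E[d\mid x]=0$ and $E[d^3\mid x]=m_3^*$, so the term equals $L\Psi$ plus a constant. This proves (15).

**Step 4: crossing the barriers.** By (14) and (15), $\pi_{\rm f}(\mathcal B)\le Ce^{-\gamma_1L}\le\delta$ for large $L$. The oscillation of $F$ on a fibre is at most $CL$.

The uniform law on $W\times O_\pm$ satisfies a Poincaré inequality, because this set is a convex body times a compact connected manifold. Reweighting by $e^{-F}$ multiplies the Poincaré constant by at most $e^{\sup F-\inf F}$ (Holley & Stroock, 1987). For $f=\sqrt\varrho$, it follows that
$$\int_{\mathcal B}f^2d\pi_{\rm f}\le2\pi_{\rm f}(\mathcal B)\int f^2d\pi_{\rm f}+2\operatorname{Var}_{\pi_{\rm f}}f\le2\delta\int f^2d\pi_{\rm f}+Ce^{CL}\int|\nabla f|^2d\pi_{\rm f}.$$
Here $\nabla f$ is the gradient in $(w,\theta)$, which bounds the gradient along the fibre up to a constant.

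Integrate over the fibres. The $\nu$-mass of their parts in $\mathcal B$ is at most $2\delta+Ce^{CL}I$. By Lemma 3.3, this is at most $3\delta$ for large $C_0$. By Lemma 3.5, the mass outside the fibres is at most $2\delta$. Every remaining point is within $\rho_0$ of a relabelling of the truth. ∎
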